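# Fake Transactions, Block Elasticity, and Demand Spikes: How Far EIP-1559's Single-Block Guarantees Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roughgarden showed that EIP-1559 makes each fake transaction cost the miner the base fee $r$, and that it gives users an obvious optimal bid whenever the demand at price $r$ fits in a block. This report finds the exact trade-off between these two guarantees for equal-size transactions, a myopic miner, and large blocks. Let $\rho$ be the ratio of the maximum to the target block size. If fake transactions need only cost $\gamma\le r$, the price in the second guarantee can approach $r+(\rho-1)(r-\gamma)$, with a vanishing failure probability. No anonymous mechanism does better if it serves the target load and the miner and users cannot jointly improve on its intended outcome. For Poisson demand of a known shape, with bounded values and nondecreasing price elasticity, we also find the threshold value of $\rho$ for absorbing a spike of any given size.

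## 1 TL;DR

### 1.1 A Brief Description of the Problem

Under EIP-1559, each transaction burns a base fee $r$. Blocks have a target size $T$ and a maximum size $G\approx\rho T$. The ratio $\rho$ is called the *block elasticity*, and the proposal sets it to 2.

Roughgarden [13] proves four guarantees for a single block. The mechanism is incentive compatible for myopic miners (MMIC). It is *$r$-costly*, meaning that each fake transaction lowers the miner's utility by at least $r$. It resists off-chain agreements (it is OCA-proof). And it is *typically* incentive compatible for users (UIC), the exception being a demand spike in which more than $G$ transactions are worth at least $r$.

Some exception is unavoidable [4, 6]. But must it be this large? And how much protection against spikes can a given block elasticity buy?

### 1.2 Five Key Takeaways

All results concern one block, equal-size transactions, and anonymous mechanisms. OCA-proofness is required of the outcome of obvious bidding. Section 2 gives the model.

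1. For every $\gamma<r$, there is an MMIC, $\gamma$-costly, OCA-proof mechanism that is UIC with probability $1-O(T^{-1/2})$ whenever the demand at price $r+(\rho-1)(r-\gamma)-o(1)$ fits in a block. With $\rho=2$ and $\gamma=0$, this price tends to twice the base fee. (Theorem 3.5)

2. No higher price works as $T\to\infty$, even with randomization, for mechanisms that serve the target load. In particular, EIP-1559's threshold is optimal among such mechanisms that are $r$-costly. (Corollary 4.6)

3. Suppose demand is Poisson with a known shape $d$, bounded values, and nondecreasing price elasticity. To absorb all spikes by a factor less than $s$ as $T\to\infty$, the threshold block elasticity is
$$\sup_{1\le a<s}a\cdot d\bigl(\gamma+a(r-\gamma)\bigr),\qquad\text{where } d(r)=1.$$
The lower bound holds even if the incentive guarantees need only hold approximately and on average. (Theorems 4.2 and 5.1)

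4. In that setting, with $\gamma=0$, the threshold for spikes of *every* size is finite. It is the ratio of monopoly revenue to market-clearing revenue, which is $9/5$ in the running example of [13]. (Example 5.2)

5. In the first result, a failure probability of order $1/T$ is unavoidable for deterministic rules that use random transaction tags. Our construction comes within a logarithmic factor of this bound at every fixed price below the threshold. (Proposition 6.1)

### 1.3 Organization of Report

Section 2 sets up the model and reviews earlier impossibility results. Section 3 constructs the improved mechanism. Section 4 proves the lower bound, and Section 5 shows that it is tight. Section 6 treats the failure probability and lists caveats. Section 7 concludes.

## 2 Incentive Guarantees, One Mempool at a Time

To ask how often a guarantee holds, we need a version of it that applies to a single mempool. This section supplies one.

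### 2.1 The Basic Model

Fix a base fee $r>0$, a block elasticity $\rho>1$, and a cost $\gamma\in[0,r]$. The target size is $T$ transactions and the maximum is $G=\lfloor\rho T\rfloor$. The miner's marginal cost is zero. Asymptotic notation refers to $T\to\infty$.

Each transaction has its own creator, a *value*, a *bid*, and a *tag*. Tags are coins that the miner attaches to transactions. They are drawn i.i.d. from a distribution chosen by the mechanism, independently of values and bids. Users may see all the tags but cannot change them. We write $N(p)$ for the number of transactions in the mempool with value at least $p$.

**Definition 2.1 (Transaction Fee Mechanism).** A *block* is a list of at most $G$ bids together with a *header*, which is arbitrary data supplied by the miner. A *mechanism* specifies:

- which blocks are valid (the empty block always is);
- for each valid block, which listed transactions are confirmed, what each pays, and how much is burned;
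- an *allocation rule*, which maps the bids and tags of a mempool to the valid block that the miner is supposed to build from it.

A confirmed transaction pays between 0 and its bid, and any other pays 0. The burn is between 0 and the total payment, and the miner receives the rest.

The first two items depend on the block alone. Mechanisms are therefore *anonymous*: anyone can occupy a position in a block by submitting the bid listed there. The rules may use randomness beyond the tags, and utilities are averaged over it. Definition 2.1 extends the model of [13] with unconfirmed transactions and randomization, as in [5], and with a header, as in [7].

A user's utility is her value if confirmed, less her payment. The miner's utility is the total payment of the real transactions, less the burn. The *joint utility* is the sum of all these utilities.

We take the obvious bid to be one's value. This covers every bidding strategy that never overbids, because the protocol can apply that strategy itself.

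### 2.2 Three Kinds of Regret

**Definition 2.2 (Regrets and Soundness).** Fix a mempool with its tags. The *intended outcome* results from truthful bids and the allocation rule.

- The *user regret* $\varepsilon_U$ is the sum, over users, of the most that the user can gain by changing her own bid.
- The *miner regret* $\varepsilon_M$ is the supremum of
$$\text{miner's utility}+\gamma\cdot(\text{number of fake transactions listed})$$
over valid blocks built from the mempool and fake transactions, less the miner's intended utility.
- The *coalition regret* $\varepsilon_O$ is the supremum of the joint utility over valid blocks whose positions are filled by distinct users or fake transactions, less the intended joint utility.

The mempool is *$\gamma$-sound* if all three regrets are zero.

An MMIC and $\gamma$-costly mechanism always has $\varepsilon_M=0$. The condition $\varepsilon_O=0$ is the form of OCA-proofness called *global side-contract-proofness* in [4]. It implies the definition in [13], which lets users coordinate on other bids. Some such strengthening is needed for lower bounds, because coordination circumvents even the worst-case impossibility theorem [4, Section 7.1].

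Roughgarden's analysis [13, Section 6] gives the following benchmark.

> **The Guarantee to Beat**
>
> Under the 1559 mechanism, every mempool with $N(r)\le G$ is $r$-sound.

**Remark 2.3 (Earlier Impossibility Results).** With finite blocks, Chung and Shi [5] rule out non-trivial mechanisms that are UIC and resist side contracts between the miner and one user. Chung, Roughgarden, and Shi [4] rule out non-trivial truthful mechanisms that are UIC, MMIC, and OCA-proof. Gafni and Yaish [6] independently prove the deterministic single-slot case. These theorems show that a bad mempool exists, but not how severe a spike must be before bad mempools become common. With bounded values, Ganesh, Thomas, and Weinberg [8] even construct randomized mechanisms with all three properties and finite supply, in their model. Theorem 4.2 gives a quantitative obstruction that applies to bounded values and random mempools.

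## 3 Sloped Mechanisms

This section describes a family of mechanisms (Section 3.1), proves three facts about it (Section 3.2), and analyzes its simplest member (Section 3.3).

### 3.1 The Design

The first idea is to let the price rise with the size of the current block. A *price schedule* is a sequence
$$r=c_0=\dots=c_T\le c_{T+1}\le\dots\le c_G,$$
with $c_l=c_G$ for $l>G$. A block of size $j$ burns $B(j)=c_1+\dots+c_j$. If each transaction pays $c_j$, the miner keeps $\Pi(j)=jc_j-B(j)$, and
$$\Pi(j+1)-\Pi(j)=j(c_{j+1}-c_j)\ge0.\tag{1}$$
A fake transaction earns the miner this increment and costs it about $c_j$. The flat schedule of EIP-1559 leaves a margin of $r$, and we spend all but $\gamma$ of that margin on slope.

The second idea resolves a conflict. UIC calls for a price that depends on the highest losing bid, while MMIC forbids the miner's reward from depending on that bid. We charge the price that UIC calls for and refund the excess to a few winners. They are chosen so that, with high probability, nobody can bid her way into a refund.

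**Definition 3.1 (Sloped Mechanism).** The parameters are a price schedule, a rebate cap $\eta\in(0,r-\gamma)$, integers $K\ge1$ and $0\le L\le T$, and a deduction $\lambda\ge0$. Put $\beta=\gamma+2\eta$, and require $\beta<r$ if $L>0$.

*Reward.* For a list of $j$ bids, all at least $c_j$, let $n(p)$ count those that are at least $p$. Define
$$V(l)=\Pi(l)-\bigl(l-n(c_l)\bigr)(c_l-\beta),\qquad Y=\max\Bigl\{0,\ \max_{j\le l\le\min\{j+L,G\}}V(l)-\lambda\Bigr\}.$$

*Validity.* A block with $j$ bids $b_i$ is valid if all are at least $c_j$ and its header lists payments $p_i$ with
$$c_j-\eta\le p_i\le\min\{b_i,c_{j+1}\},\qquad\sum_i p_i=B(j)+Y.$$
All listed transactions are confirmed, $B(j)$ is burned, and the miner receives $Y$.

*Allocation rule.* A tag consists of two independent uniform numbers in $[0,1)$. The first breaks ties between equal bids, and the second is denoted by $\theta_i$.

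1. Sort the bids as $b_1\ge b_2\ge\cdots$, padding with zeros. Let $j$ be the largest $l\le G$ with $b_l\ge c_l$, or 0 if there is none. The first $j$ transactions are the *winners*.
2. Set $\tau=\min\{c_{j+1},\max\{c_j,b_{j+1}\}\}$ and $Z=j\tau-B(j)-Y$.
3. The *pool* consists of the winners that bid at least $c_{j+L}$. The *score* of a member is the sum, modulo 1, of $\theta_l$ over the *other* members $l$.
4. If $Z=0$, charge every winner $\tau$. If $0<Z\le K\eta$ and the pool has at least $K$ members, charge every winner $\tau$, less a *rebate* of $Z/K$ for each of the $K$ members with the lowest scores. In any other case, *abort* and output the empty block.

The resulting block is valid because $c_j\le\tau\le\min\{b_j,c_{j+1}\}$. Until Section 5, the reader may take $L=\lambda=0$. Then $Y=\Pi(j)$ and the pool is the set of winners.

### 3.2 Properties of Sloped Mechanisms

We condition on the tie-breaking numbers throughout, and write $v_1\ge v_2\ge\cdots$ for the sorted values, padded with zeros.

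**Lemma 3.2 (No Profitable OCA).** *If the allocation rule does not abort on truthful bids, then $\varepsilon_O=0$.*

*Proof:* A valid block of size $l$ has joint utility at most $\sum_{i\le l}(v_i-c_i)$. The terms with $i\le j$ are nonnegative, and those with $j<i\le G$ are negative. The intended outcome attains the sum with $l=j$. ∎

For truthful bids, let $A_0$ be the pool. Let $A_1$ be the pool without the $j$th transaction, and let $A_2$ be the set of winners with value at least $c_{j+1+L}$. These three sets do not depend on the $\theta_i$'s.

**Lemma 3.3 (Only New Rebates Are Profitable).** *Suppose $N(c_G)\le G$ and the rule does not abort on truthful bids. If user $i$ gains by changing her bid, then she receives a positive rebate, and the new pool is $A\cup\{i\}$ for some $A\in\{A_0,A_1,A_2\}$ with $i\notin A$.*

*Proof:* First, $v_{j+1}\le\tau$. For $j<G$ this follows from $v_{j+1}<c_{j+1}$, and for $j=G$ from $N(c_G)\le G$.

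Truthful utilities are nonnegative, so $i$ must win after the change. Let $j'$ be the new number of winners. If $j'<j$, the first transaction left out is an original winner. Its bid is at least $c_j\ge c_{j'+1}$, contradicting the maximality of $j'$. Hence $j'\ge j$. If $j'>j$, then $j<G$, and no original loser other than $i$ can win, because its bid is below $c_{j+1}$.

*Case 1: $i$ was a winner.* Then the winners and $\tau$ are unchanged. If $i$ is in the pool both before and after, then $Y$, $Z$, and the scores are also unchanged, and she pays the same. If she ends outside the pool, she pays $\tau$ and gains nothing. So she must join the pool, making it $A_0\cup\{i\}$, and receive a rebate.

*Case 2: $i$ was a loser.* Her value is at most $\tau$, and $j'\in\{j,j+1\}$. If $j'=j$, she displaces the $j$th transaction, which becomes the highest loser, so the new price is at least $\tau$. If $j'=j+1$, the new price is at least $c_{j+1}\ge\tau$. Either way she needs a rebate to gain. The new pool is then $A_1\cup\{i\}$ or $A_2\cup\{i\}$, respectively. ∎

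Every outsider who might join a given pool would have the same score. A single likely event can therefore block all of them.

**Lemma 3.4 (Outsiders Get No Rebate).** *Fix a set $A$ of $n$ transactions. With probability $1-O((K+\log n)/n)$ over their tags, no $i\notin A$, whatever its tag, has one of the $K$ lowest scores in the pool $A\cup\{i\}$.*

*Proof:* View $[0,1)$ as a circle. The score of $i$ is $\sigma=\sum_{l\in A}\theta_l\bmod1$, which is uniform. The score of $l\in A$ is $\sigma-(\theta_l-\theta_i)\bmod1$. This is less than $\sigma$ whenever $\theta_l$ lies in the arc $(\theta_i,\theta_i+\sigma]$.

Let $m=\lfloor n/(16(K+\ln n))\rfloor$. The claim is vacuous if $m=0$. Otherwise, cut the circle into $m$ equal pieces. By a Chernoff bound, a given piece contains fewer than $K$ of the $\theta_l$'s with probability at most $e^{-n/(8m)}\le n^{-2}$.

Thus, except with probability $2/m+1/n$, every piece contains at least $K$ of them and $\sigma>2/m$. In that event every arc of length $\sigma$ contains a whole piece. ∎

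### 3.3 The Linear Mechanism

The *linear mechanism* is the sloped mechanism with $L=\lambda=0$, $K=\lceil\rho r/\eta\rceil$, and
$$c_j=\gamma+\eta+(r-\gamma-\eta)\,\frac jT\qquad\text{for }T\le j\le G.$$
Its top price is $c_G=r+(G/T-1)(r-\gamma-\eta)$. It uses no information about demand beyond the base fee.

**Theorem 3.5 (Guarantees for the Linear Mechanism).** *Let $0<\eta<r-\gamma$ and $T\ge\lceil\rho r/\eta\rceil$. The linear mechanism:*

*(i) is MMIC and $\gamma$-costly, and has $\varepsilon_M=\varepsilon_O=0$ on every mempool;*

*(ii) confirms at least the $\min\{T,N(r)\}$ highest-value transactions, and has the same outcome as the 1559 mechanism when $N(r)\le T$;*

*(iii) for all values with $N(c_G)\le G$, has $\varepsilon_U=0$ with probability $1-O\bigl((\rho r/\eta+\log T)/T\bigr)$ over the tags.*

*Proof:* Here $Z=j(\tau-c_j)$. This is zero if $j<T$, and it is always at most $G\cdot r/T\le K\eta$. Since $K\le T$, the rule never aborts. Part (ii) is now immediate, and Lemma 3.2 gives $\varepsilon_O=0$.

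By (1), $\Pi(i+1)-\Pi(i)\le c_i-\gamma-\eta$ for all $i<G$. A valid block with $l$ transactions, $k$ of them fake, therefore gives the miner utility at most
$$\Pi(l)-k(c_l-\eta)\le\Pi(l-k)-\gamma k.$$
Deleting the fake transactions and charging the rest $c_{l-k}$ gives a valid block with utility $\Pi(l-k)$. So the mechanism is $\gamma$-costly. A valid block without fake transactions has size at most $j$, and $\Pi$ is nondecreasing. This proves (i).

For (iii), a positive rebate requires a pool of at least $T$ winners. Only those sets in Lemma 3.3 with at least $T-1$ members matter. Apply Lemma 3.4 to each of them. ∎

Taking $\eta=r/\sqrt T$ gives the first takeaway.

**Remark 3.6 (A Version Without Headers).** Set $\eta=0$ and simply charge every winner $c_j$. This mechanism needs no header or rebates, and parts (i) and (ii) hold with the same proof. When $N(c_G)\le G$, the proof of Lemma 3.3 shows that no winner can gain and that no loser can gain more than $c_{j+1}-c_j\le r/T$.

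**Remark 3.7 (Sources of the Ingredients).** Convex charges for block size appear in CryptoNote [14] and in Buterin's market-maker variant of EIP-1559 [3]. Lavi, Sattath, and Zohar [11] study a uniform-price fee mechanism that is approximately truthful in large markets. Truthfulness with high probability is studied in [2, 9]. Summing everyone else's labels is a standard device from hat-guessing puzzles, which Aggarwal et al. [1] connected to auction design.

## 4 A Lower Bound for All Mechanisms

Could a cleverer design absorb larger spikes? This section models spikes (Section 4.1), analyzes three deviations (Section 4.2), and combines them into a lower bound (Sections 4.3 and 4.4).

### 4.1 Demand Spikes

A *demand shape* is a function $d(p)=\int_p^Hf(z)\,dz$, extended by zero beyond $H$, such that:

- $f$ is continuous and positive on $[0,H]$;
- $r<H$ and $d(r)=1$;
- the price elasticity $pf(p)/d(p)$ is nondecreasing on $[0,H)$.

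Linear demand curves are examples.

A *level-$a$ mempool* has values drawn from a Poisson process with intensity $aTf$. Thus $N(p)$ has mean $aT\,d(p)$. At level 1 the base fee clears the market, and at level $a$ there are $a$ times as many users.

**Definition 4.1 (Absorbing a Spike).** Let $1<s\le\infty$. A family of mechanisms, one for each $T$, *absorbs spikes below $s$* if:

(a) at level 1, the expected number of unconfirmed transactions with value at least $r$ is $o(T)$;

(b) for every fixed $a\in[1,s)$, a level-$a$ mempool is $\gamma$-sound with probability $1-o(1)$.

It *weakly* absorbs them if (b) is replaced by $\mathbf E[\varepsilon_U+\varepsilon_M+\varepsilon_O]=o(T)$ at each such level.

The mechanisms may depend on $d$ and $s$, but not on $a$. Absorbing implies weakly absorbing by the Cauchy–Schwarz inequality, since the total regret is always $O(N(0)+G)$.

Define
$$y(a)=\gamma+a(r-\gamma),\qquad\rho^*(s)=\sup_{1\le a<s}a\,d(y(a)).$$

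**Theorem 4.2 (Necessary Block Elasticity).** *For every demand shape and every $\gamma\in[0,r]$, a family that weakly absorbs spikes below $s$ must have $\rho\ge\rho^*(s)$.*

The idea is that the price at level $a$ cannot effectively exceed $y(a)$, or else the miner would fake a spike. The block must then have room for everyone willing to pay $y(a)$. A general mechanism has no single price, so the proof tracks the users' surplus instead.

### 4.2 Three Deviations

Fix a family that weakly absorbs spikes below $s$. Add a transaction with bid $z$ and a fresh tag to a level-$a$ mempool. Let $x_a(z)$ be its probability of confirmation and $p_a(z)$ its expected payment.

We use the Mecke formula [10, Theorem 4.1]. It says that the expected sum of a quantity over the transactions of a level-$a$ mempool equals $aT\int_0^H g(z)f(z)\,dz$, where $g(z)$ is the expectation of that quantity for an added transaction with value $z$.

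Let $T\cdot J(a)$ be the expected intended joint utility at level $a$, and define
$$S(a)=\int_0^Hx_a(z)\,d(z)\,dz,\qquad P(a)=\int_0^Hx_a(z)\bigl[(z-\gamma)f(z)-d(z)\bigr]\,dz.$$
All three quantities depend on $T$. The first lemma is an approximate form of Myerson's payment identity [12].

**Lemma 4.3 (A User Can Change Her Bid).** *At each level $a\in[1,s)$, in expectation and up to $o(T)$:*

- *the users' total utility is $aT\,S(a)$;*
- *the miner's utility is $T(J(a)-aS(a))$;*
- *the total payment, less $\gamma$ per confirmed transaction, is $aT\,P(a)$.*

*Proof:* Let $u(z)=zx_a(z)-p_a(z)$. For real $z$, let
$$\bar u(z)=\sup_{b\in[0,H]}\bigl(zx_a(b)-p_a(b)\bigr).$$
Then $\bar u$ is 1-Lipschitz and $\bar u(0)=0$. The gap $\delta=\bar u-u$ is nonnegative on $[0,H]$, and $aT\int\delta f\le\mathbf E[\varepsilon_U]=o(T)$. Since $f$ is bounded away from zero, $\int_0^H\delta=o(1)$.

For $\kappa>0$ we have $\bar u(z\pm\kappa)\ge u(z)\pm\kappa x_a(z)$, so
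$$\frac{\bar u(z)-\bar u(z-\kappa)-\delta(z)}{\kappa}\le x_a(z)\le\frac{\bar u(z+\kappa)-\bar u(z)+\delta(z)}{\kappa}.$$
Integrating over $[0,v]$ gives
$$\Bigl|\bar u(v)-\int_0^vx_a\Bigr|\le\kappa+\frac1\kappa\int_0^H\delta.$$
As $\kappa$ is arbitrary, the left side is $o(1)$ uniformly in $v$. Integrating against $f$ yields $\int uf=S(a)+o(1)$, which is the first claim. The other two follow by subtraction, since the confirmed transactions have expected total value $aT\int zx_af$ and expected number $aT\int x_af$. ∎

In the next two lemmas, $1\le a<a'=a+h<s$ are fixed.

**Lemma 4.4 (The Miner Can Fake a Spike).**
$$J(a')-a'S(a')-hP(a')\le J(a)-aS(a)+o(1).$$

*Proof:* At level $a$, let the miner draw an independent Poisson process of fake bids with intensity $hTf$ and fresh tags. It then runs the allocation rule on the union, which is a level-$a'$ mempool. Given the union and the outcome, each transaction is fake with probability $h/a'$.

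The miner collects the level-$a'$ revenue and makes the payments of the fake transactions. Definition 2.2 credits it with $\gamma$ for each listed fake transaction, and in particular for each confirmed one. By Lemma 4.3, the expected total is at least
$$T\bigl(J(a')-a'S(a')\bigr)-\frac h{a'}\cdot a'T\,P(a')-o(T).$$
This exceeds the miner's expected intended utility by at most $\mathbf E[\varepsilon_M]=o(T)$. ∎

**Lemma 4.5 (The Coalition Can Hide a Spike).** *There is a function $\zeta\ge0$, depending only on $d$, with $\zeta(h)\to0$ as $h\to0$, such that*
$$J(a')\ge J(a)+hS(a)-h\zeta(h)-o(1).$$

*Proof:* For $z\in[0,H]$, define $\psi(z)\in[z,H]$ by $a'd(\psi(z))=a\,d(z)$. At level $a'$, let a user with value $\psi(z)$ bid $z$, and let users with values below $\psi(0)$ withdraw. The bids form a level-$a$ mempool, and the miner runs the allocation rule on it.

If values equaled bids, the expected joint utility would be $T\,J(a)$. The true values add
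$$aT\int_0^Hx_a(z)\bigl(\psi(z)-z\bigr)f(z)\,dz.$$
By the mean value theorem, $(\psi(z)-z)f(\xi)=(h/a')\,d(z)$ for some $\xi\in[z,\psi(z)]$. In particular, $|\xi-z|\le h\,d(0)/\min f$. The added term therefore equals
$$hT\int_0^Hx_a(z)\,d(z)\cdot\frac{a}{a'}\cdot\frac{f(z)}{f(\xi)}\,dz.$$
The last two factors tend to 1 as $h\to0$, uniformly in $z$ and $a\ge1$. So the added term is at least $hT(S(a)-\zeta(h))$ for a suitable $\zeta$. The lemma follows from $\mathbf E[\varepsilon_O]=o(T)$ at level $a'$. ∎

### 4.3 Proof of Theorem 4.2

Eliminating $J$ from Lemmas 4.4 and 4.5 gives
$$S(a)-S(a')\le\frac h{a'}\bigl(P(a')+\zeta(h)\bigr)+o(1).\tag{2}$$
Define
$$C(y)=\int_y^Hd(z)\,dz,\qquad R_\gamma(y)=(y-\gamma)\,d(y),\qquad e(z)=\frac{(z-\gamma)f(z)}{d(z)}.$$
The function $e$ is continuous on $[0,H)$ and nonpositive on $[0,\gamma]$. On $[\gamma,H)$ it is nonnegative and nondecreasing, and it tends to infinity at $H$.

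Call a level $a\ge1$ *inelastic* if $y(a)<H$ and $e(y(a))\le1$. Every level below an inelastic level is inelastic.

*Step 1: Bounding $P$.* Let $a$ be inelastic and put $y=y(a)$. The difference $e(z)-e(y)$ is nonpositive for $z\le y$ and nonnegative for $z\ge y$. Since $0\le x_a\le1$,
$$\begin{aligned}P(a)+(1-e(y))S(a)&=\int_0^Hx_a(z)\,d(z)\bigl(e(z)-e(y)\bigr)\,dz\\&\le\int_y^Hd(z)\bigl(e(z)-e(y)\bigr)\,dz\\&=R_\gamma(y)+(1-e(y))\,C(y).\end{aligned}$$
Because $0\le e(y)\le1$, it follows that
$$P(a)\le R_\gamma(y(a))+\bigl(C(y(a))-S(a)\bigr)_+.\tag{3}$$

*Step 2: The users' surplus cannot fall quickly.* Let
$$\Delta(a)=\limsup_{T\to\infty}\bigl(C(y(a))-S(a)\bigr)_+.$$
Condition (a) of Definition 4.1 says that $\int_r^H(1-x_1)f\to0$, so $\Delta(1)=0$.

Let $a'=a+h<s$ be inelastic, with $h<1$. Since $d$ is decreasing,
$$\frac h{a'}R_\gamma(y(a'))=h(r-\gamma)\,d(y(a'))\le C(y(a))-C(y(a')).$$
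Combining this with (2) and (3) gives
$$(1-h)\,\Delta(a')\le\Delta(a)+h\zeta(h).$$
For an inelastic level $\bar a\in(1,s)$, iterate this $n$ times with $h=(\bar a-1)/n$:
$$\Delta(\bar a)\le(\bar a-1)\,\zeta(h)\,(1-h)^{-n}.$$
Letting $n\to\infty$ shows that $\Delta(\bar a)=0$.

*Step 3: A small block forces it to fall.* Suppose that some inelastic $a<s$ has $a\,d(y(a))>\rho$. Choose $y(a)<y_0<y_1$ with $a\,d(y_1)>\rho$. At level $a$, we have $N(y_1)\ge G$ with probability $1-o(1)$.

In this event, every listed transaction with value at most $y_0$ can be replaced by a distinct unlisted one with value at least $y_1$, which submits the same bid. The joint utility rises by at least $y_1-y_0$ for each confirmed transaction replaced. Since $\mathbf E[\varepsilon_O]=o(T)$, we get $\int_0^{y_0}x_af\to0$. Hence
$$\limsup_{T\to\infty}S(a)\le C(y_0)<C(y(a)),$$
contradicting Step 2. So $a\,d(y(a))\le\rho$ at every inelastic level below $s$.

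*Step 4: The remaining levels.* If $\gamma=r$, then $e(y(a))=0$ and every level is inelastic. Otherwise $a\,d(y(a))=R_\gamma(y(a))/(r-\gamma)$, and $R_\gamma'=d\cdot(1-e)$ on $[r,H)$. So $a\,d(y(a))$ is nonincreasing beyond the last inelastic level. If no level is inelastic, it is nonincreasing from its value 1 at $a=1$. In all cases $\rho^*(s)\le\rho$. ∎

### 4.4 The Linear Mechanism Has the Best Threshold

**Corollary 4.6 (Optimality of Theorem 3.5).** *Let $\gamma\in[0,r]$ and $\hat p>r+(\rho-1)(r-\gamma)$. No family of mechanisms has both of the following properties for all values with $N(\hat p)\le G$:*

- *the $\min\{T,N(r)\}$ highest-value transactions are confirmed;*
- *the mempool is $\gamma$-sound with probability $1-o(1)$, uniformly in the values.*

*Proof:* Suppose such a family exists. For $H>\hat p$, take $d(p)=(H-p)/(H-r)$ and $s=\rho/d(\hat p)$. At each level $a<s$, we have $N(\hat p)\le G$ with probability $1-o(1)$. At level 1, also $\mathbf E|N(r)-T|=o(T)$. So the family absorbs spikes below $s$.

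Theorem 4.2 and continuity give $s\,d(y(s))\le\rho=s\,d(\hat p)$, and hence $\hat p\le y(s)$. As $H\to\infty$ we have $s\to\rho$. Therefore $\hat p\le y(\rho)=r+(\rho-1)(r-\gamma)$, a contradiction. ∎

> **The Exchange Rate Between the Two Guarantees**
>
> In large blocks, each unit taken off the cost of a fake transaction buys exactly $\rho-1$ units in the price at which demand must fit in a block.

## 5 The Lower Bound Is Tight

The linear mechanism deters fake transactions even if no real user drops out as the price rises. When the demand shape is known, the schedule can be steeper, because a miner who raises the price also loses customers.

Those losses occur only on average, and a chance gap between bids could still make a small deviation profitable. The window $L$ in Definition 3.1 handles this by paying the miner for its best small deviation in advance.

**Theorem 5.1 (Sufficient Block Elasticity).** *For every demand shape, every $\gamma\in[0,r]$, and every $s\in(1,\infty]$, if $\rho>\rho^*(s)$ then some family absorbs spikes below $s$.*

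*Proof:* If $\gamma=r$, then $\rho^*(s)=s$ and the 1559 mechanism works. Assume $\gamma<r$, and put $\hat p=\min\{y(s),H\}$. Then
$$\rho^*(s)=\max_{r\le p\le\hat p}R_\gamma(p)/R_\gamma(r).$$

*Step 1: The schedule.* Take $\eta>0$ with $\beta=\gamma+2\eta<r$, and let $\omega=\eta/r$. Because elasticity is nondecreasing, $R_\beta(p)=(p-\beta)d(p)$ is unimodal on $[r,H]$. For $p\in[r,\hat p]$, define $Q(p)$ by
$$Q(p)^{1-\omega}=\Bigl(\frac pr\Bigr)^{\omega}\max_{r\le z\le p}\frac{R_\beta(z)}{R_\beta(r)}.$$
The function $Q$ is continuous and strictly increasing, has a Lipschitz inverse, and satisfies $Q(r)=1$. As $\eta\to0$ we have $Q(\hat p)\to\rho^*(s)$. Fix $\eta$ so that $Q(\hat p)<\rho$.

Let $c(u)$ equal $r$ on $[0,1]$, $Q^{-1}(u)$ on $[1,Q(\hat p)]$, and $\hat p$ on $[Q(\hat p),\rho]$. By unimodality,
$$R_\beta(c(u))/u^{1-\omega}\ \text{ is nonincreasing on }(0,\rho].\tag{4}$$
Use the sloped mechanism with
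$$c_l=c(l/T)\ \text{ for } l\le G,\qquad L=\lceil T^{2/3}\rceil,\qquad\lambda=rT^{2/3},\qquad K=\lceil T^{3/4}\rceil.$$
Take $T$ large enough that $c_{l+L}-c_l\le\eta$ for all $l$.

*Step 2: Bounding every miner deviation.* For $0\le l\le G$, let
$$V^*(l)=\Pi(l)-\bigl(l-N(c_l)\bigr)_+(c_l-\beta).$$
Consider a valid block with $j'$ transactions, $k$ of them fake. The miner's utility plus $\gamma k$ is at most $Y-k(c_{j'}-\eta-\gamma)$.

For each $l$ in this block's window, $n(c_l)\le\min\{l,N(c_l)+k\}$ and $c_l-\beta\le c_{j'}-\eta-\gamma$. Thus
$$V(l)\le V^*(l)+k(c_{j'}-\eta-\gamma).$$
So the miner's utility plus $\gamma k$ is at most
$$\max\Bigl\{0,\ \max_{0\le l\le G}V^*(l)-\lambda\Bigr\}.\tag{5}$$

For the intended list of $j$ winners, $V(l)=V^*(l)$ throughout the window, and $V^*(j)=\Pi(j)$. For $l<j$, we have $V^*(l)\le\Pi(l)\le\Pi(j)$. Hence the intended block attains (5) provided that the rule does not abort and $V^*(l)\le\Pi(j)$ for all $l>j+L$.

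*Step 3: Typical mempools.* Fix $a\in[1,s)$. By Kolmogorov's maximal inequality, with probability $1-o(1)$,
$$|N(p)-aT\,d(p)|\le T^{3/5}\quad\text{for all }p.$$
Condition on values with this property.

The Lipschitz function $u-a\,d(c(u))$ increases at rate at least 1. It is nonpositive at $u=1$. It is positive at $u=\rho$, because $a\,d(\hat p)\le\rho^*(s)$. So it has a unique zero $q\in[1,\rho)$.

Since $j$ is the largest $l\le G$ with $N(c_l)\ge l$, for large $T$ we obtain
$$j=qT+O(T^{3/5})<G,\qquad aT\,d(c_j)=j+O(T^{3/5}).$$
For $j\le l\le G$, equation (1) gives $\Pi(l)-\Pi(j)\le l(c_l-c_j)$. Therefore
$$\begin{aligned}V^*(l)-\Pi(j)&\le N(c_l)(c_l-\beta)-l(c_j-\beta)\\&\le(c_j-\beta)\bigl[j(l/j)^{1-\omega}-l\bigr]+O(T^{3/5})\\&\le-\omega(r-\beta)(l-j)+O(T^{3/5}).\end{aligned}\tag{6}$$
The second line uses (4), and the third uses Bernoulli's inequality.

*Step 4: Soundness.* For large $T$, (6) implies that $V^*(l)\le\Pi(j)$ whenever $l>j+L$. It also implies that $\Pi(j)-\lambda\le Y\le\Pi(j)$. Hence
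$$0\le Z=j(\tau-c_j)+\Pi(j)-Y\le\lambda+O(1)\le K\eta.$$
Each of $A_0,A_1,A_2$ has at least $N(c_{j+1+L})-1=qT-O(T^{2/3})\ge T/2$ members. So the rule does not abort.

Step 2 now gives $\varepsilon_M=0$, and Lemma 3.2 gives $\varepsilon_O=0$. Since $j<G$, we have $N(c_G)\le G$. Lemmas 3.3 and 3.4 then give $\varepsilon_U=0$ with probability $1-O(T^{-1/4})$. This proves condition (b) of Definition 4.1.

At level 1 we have $q=1$, so all but $O(T^{3/5})$ of the transactions with value at least $r$ are confirmed. The atypical mempools contribute $o(T)$ in expectation, by Cauchy–Schwarz. This proves condition (a). ∎

**Example 5.2 (Spikes of Every Size).** With $\gamma=0$,
$$\rho^*(\infty)=\frac{\max_{p\ge r}\,p\,d(p)}{r\,d(r)}.$$
This is the revenue of a monopolist limited to the target block size, divided by the market-clearing revenue.

The low-demand curve in [13, Tables 1 and 2] is linear, with $H=200$ and $r=33\frac13$ gwei. There $a\,d(ar)=a(6-a)/5$ for $a\le6$, which peaks at $9/5$. With $\rho=2$, one family of sloped mechanisms therefore absorbs spikes of every fixed size. The 1559 mechanism absorbs only spikes below 2.

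## 6 Additional Remarks

### 6.1 Some Failure Probability Is Necessary

For fixed $\eta$, the failure probability in Theorem 3.5 is $O((\log T)/T)$. Adding a union bound to the deterministic impossibility argument of [4, Section 4] shows that this is nearly optimal for mechanisms of the same kind.

**Proposition 6.1 (Minimum Failure Probability).** *Let $\hat p>r$. Suppose a mechanism is deterministic given the tags and always confirms a lone transaction with value $r$. Then for some values, all below $\hat p$, the mempool fails to be $0$-sound with probability at least $1/(2G+2)$.*

*Proof:* Let $B^*(l)$ be the infimum of the burn over valid blocks that confirm exactly $l$ transactions, or $\infty$ if there are none. Then $B^*(0)=0$ and $B^*(1)\le r$. Choose $z\in(r,\hat p)$ at which $lz-B^*(l)$ has a unique maximizer $j$. Necessarily $j\ge1$.

Choose $z_1<\dots<z_5<\hat p$ close to $z$. If they are close enough, every $0$-sound mempool of $j+1$ transactions with values among them confirms the $j$ highest and burns exactly $B^*(j)$, because $\varepsilon_O=0$.

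Let users $1,\dots,j$ have value $z_5$. Let user 0 have value $z_1$ in mempool $M$ and value $z_4$ in mempool $M'$. For $1\le i\le j$, obtain $M_i$ from $M$ by lowering the value of user $i$ to $z_2$. Obtain $M_i'$ from $M'$ by lowering it to $z_3$.

If the proposition is false, some assignment of tags makes all $2j+2$ of these mempools $0$-sound. User $i$ is confirmed in $M_i$ and pays at most $z_2$, so she pays at most $z_2$ in $M$. She is unconfirmed in $M_i'$, so she pays at least $z_3$ in $M'$.

Given $M$, the miner can build the block intended for $M'$, using a fake bid of $z_4$ if needed. The burn is unchanged, and the miner gains at least $j(z_3-z_2)>0$. This is a contradiction. ∎

### 6.2 Caveats

The linear mechanism does not dominate the 1559 mechanism. When $T\le N(r)\le G$, the latter is UIC with certainty and may confirm more transactions.

The miner is indifferent among valid headers, so it follows the rebate rule only weakly. A side contract with a few users could profitably steer rebates to them. Our guarantees cover the coalition of the miner and all users, not the smaller coalitions of [5]. As in [13], an individual user deviates only through her own bid.

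The mechanism of Theorem 5.1 must know the demand shape, and all of its guarantees are probabilistic. We do not settle the boundary case $\rho=\rho^*(s)$ in general. Nor do the constructions address unequal transaction sizes or miners who plan across blocks.

## 7 Conclusions

Can the exception in EIP-1559's guarantee for users be made smaller? In the model studied here, its price threshold cannot be raised while fake transactions continue to cost the full base fee. If they need only cost $\gamma$, the threshold can be raised to $r+(\rho-1)(r-\gamma)$ in the large-block limit, and no further.

Roughgarden [13, Section 8.6.6] asks how the block elasticity should be chosen. For the demand shapes of Section 4.1, Theorems 4.2 and 5.1 answer the part of that question that concerns single-block incentives: given the largest spike to be absorbed and the required cost of a fake transaction, the threshold is $\rho^*(s)$.
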